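\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\paradot#1{\medskip\noindent{\bf #1.}}
\def\P{\operatorname{\bf P}}
\def\E{\operatorname{\bf E}}
\def\C{{\cal C}}
\def\eps{\varepsilon}

\begin{document}
\title{On the Rate of Learning in Reactive Environments with Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reinforcement learning in a single run, in an unknown member of a countable class of environments that may depend on the entire past. Ryabko and Hutter proved that if the environments are value-stable, one policy attains the optimal average reward in all of them. Their theorem gives no rate. We determine the rate in terms of the expected reward lost while recovering from an arbitrary history. If this loss is $O(n^\alpha)$ up to time $n$, where $0\le\alpha<1$, a deterministic self-optimizing policy has regret $o(n^{(1+\alpha)/2})$. No fixed smaller order can be guaranteed, even for two environments. If the optimal values are distinct, the regret falls to $n^\alpha$, or $\log n$ when $\alpha=0$, times an arbitrarily slowly growing factor, which cannot be removed. Both upper bounds follow from one theorem that covers every countable value-stable class. We also give an almost sure rate, and a finite-time bound for environments that have no limiting value.
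\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
General reinforcement learning, self-optimizing policies, value-stability, regret, lower bounds.
\end{quote}

\section{Introduction}

An agent that does not know its environment loses reward in two ways. It tries actions that turn out to be poor, and it must then undo their consequences. Without resets or a Markov property, the second cost can grow with the age of the agent. A policy is \emph{self-optimizing} for a class of environments if the total loss is sublinear in time in each of them. Here we ask how small that loss can be made.

\paradot{Guarantees in reactive worlds}
Our starting point is the main theorem of Ryabko and Hutter \cite[Thm.~3]{RH08}: every countable class of value-stable environments admits a self-optimizing policy. Bayes-optimal policies are self-optimizing in expectation whenever this is possible \cite{Hut02}, and Thompson sampling has regret $o(n)$ under a discounted recoverability assumption \cite{LLOH16}. None of these results gives a rate in terms of the speed of recovery. The quantitative bounds for general environments in \cite{LHS13,SH15} count mistakes with respect to discounted value.

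Rates for average reward are known under further assumptions. In finite MDPs, minimax regret scales as the square root of time multiplied by the span of the bias function, up to logarithms \cite{ZJ19,BZ24}. Finite classes of POMDPs with bounded span admit logarithmic regret if any two models are statistically separated at every step \cite{JJN22}. Nearly logarithmic bounds for certain hidden-state bandits appear in \cite{HBAV26}. Closest to our problem is the work of Azar, Lazaric and Brunskill \cite{ALB13}, who compete with $N$ given policies in an MDP. Their regret is of order $H\sqrt{Nn\log n}$, where $H$ is a growing guess at the finite span of the best policy. They also give a gap-dependent bound. Formally substituting $H=n^\alpha$ gives the exponent $\frac12+\alpha$, which is vacuous for $\alpha\ge\frac12$.

\paradot{What's new}
We attach to each environment $\nu$ a \emph{recovery loss} $D_\nu(n)$, which is sublinear when $\nu$ is value-stable. With no hypothesis beyond those of \cite[Thm.~3]{RH08}, we construct a self-optimizing policy whose regret is bounded by two terms. The first pays for testing environments that promise more than the true environment $\mu$. It is governed by the recovery losses of the whole class. The second is $o(\sqrt{nD_\mu(2n)})$. It involves only the recovery loss of $\mu$, and it is needed only if another environment has exactly the same optimal value. We prove that both terms are sharp for polynomial recovery loss. No mixing, identifiability or separation condition is used.

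Several ingredients are borrowed. Testing against a mixture while trying environments of higher value comes from \cite{RH08}; see also \cite{SH15}. Discarding a policy whose rewards fall short, and penalized optimism, are used in \cite{ALB13,MNOR13}. The Hellinger supermartingale \cite{HM07} and change of measure by Hellinger distance \cite{FKQR21} are standard. The lower bounds adapt Le Cam's two-point method and the argument of Lai and Robbins \cite{LR85}. A similar little-$o$ square-root rate is known in supervised learning \cite{HX25}.

\paradot{Contents}
Sections~\ref{sec:not} and~\ref{sec:setup} fix notation and define the recovery loss. Section~\ref{sec:main} states the main theorem and explains the policy. Section~\ref{sec:non} treats environments without a limiting value. Examples follow in Section~\ref{sec:ex}, lower bounds in Section~\ref{sec:nec}, and open questions in Section~\ref{sec:disc}. The upper bounds are proved in Appendix~\ref{sec:proofs}.

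\section{Notation and Definitions}\label{sec:not}

\paradot{Histories}
At step $t$ the agent takes an action $y_t$ and receives a percept $x_t$, which includes a reward $r_t\in[0,1]$. The sets of actions and percepts are finite. Put $z_t=y_tx_t$ and $r_{k..m}=r_k+\dots+r_m$. A history $h=z_{1:k}$ has length $|h|=k$.

\paradot{Environments and policies}
An environment $\nu$ specifies the probabilities $\nu(x_t|z_{<t}y_t)$. Their product along $h$ is written $\nu(h)$, and $h$ is \emph{possible} in $\nu$ if $\nu(h)>0$. A policy $p$ maps histories to actions. In the lower bounds it may also be randomized. We write $\P^p_\nu$ and $\E^p_\nu$ for the resulting law and expectation, and drop indices that are clear. Conditioning on $h$ means starting the interaction from $h$.

\paradot{Conventions}
Asymptotic estimates may depend on the class and on the true environment. Almost sure estimates may also depend on the trajectory. We often use Ville's inequality: a nonnegative supermartingale $M$ satisfies $\P(\sup_tM_t\ge c)\le\E M_0/c$.

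\section{Setup}\label{sec:setup}

Following \cite{RH08}, call $\nu$ \emph{explorable}, with value $V^*_\nu$, if every policy has $\limsup_n r_{1..n}/n\le V^*_\nu$ a.s.\ and some policy has $r_{1..n}/n\to V^*_\nu$ a.s. A policy is \emph{self-optimizing} for a class $\C$ if it has the latter property in every $\nu\in\C$. Define the \emph{shortfall} and the \emph{regret} by
\[
S^\nu_{k,m}=(m-k)V^*_\nu-r_{k+1..m},\qquad R_n(\nu,p)=\E^p_\nu S^\nu_{0,n}.
\]
The next definition is that of \cite{RH08}, with the indices shifted by one.

\begin{definition}[value-stable]
An explorable $\nu$ is value-stable if there are numbers $r^\nu_t\in[0,1]$ with $r^\nu_{1..n}/n\to V^*_\nu$, and functions with $d(k,\eps)=o(k)$ and $\sum_l\varphi(l,\eps)<\infty$ for each $\eps>0$, such that after every possible history $h$ of length $k$ some policy satisfies
\[
\P_\nu\big(r^\nu_{k+1..k+l}-r_{k+1..k+l}>d(k,\eps)+l\eps\,\big|\,h\big)\le\varphi(l,\eps)
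\quad\text{for all }l,\eps .
\]
\end{definition}

Our rates use a single function, which is determined by the environment.

\begin{definition}[recovery loss]\label{def:D}
The recovery loss of $\nu$ is
\[
D_\nu(n)=1+\max_h\,\min_p\,\max_\tau\ \E^p_\nu\big[S^\nu_{|h|,\tau}\,\big|\,h\big],
\]
where $h$ ranges over possible histories of length at most $n$, and $\tau$ over stopping times with $|h|\le\tau\le n$.
\end{definition}

In words, an agent who knows $\nu$ takes over after the worst history and is interrupted at the worst moment. The function $D_\nu$ is nondecreasing and at least~$1$.

Almost sure convergence also needs a mild tail condition. \emph{Epoch} $j\ge0$ consists of the $2^j$ steps $2^j+1,\dots,2^{j+1}$. Let
\begin{equation}\label{eq:q}
q_{\nu,j}(\eps)=\max_h\,\min_p\ \P^p_\nu\Big(\max_{|h|\le m\le2^{j+1}}S^\nu_{|h|,m}>\eps2^j\,\Big|\,h\Big),
\end{equation}
where $h$ is possible and $2^j\le|h|\le2^{j+1}$. Call an explorable $\nu$ \emph{reliable} if $\sum_jq_{\nu,j}(\eps)<\infty$ for every $\eps>0$.

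\begin{proposition}[recovery loss and value-stability]\label{prop:rel}
Let $\nu$ be explorable.
\begin{itemize}
\item[(a)] If $\nu$ is value-stable, it is reliable. If it is reliable, $D_\nu(n)=o(n)$.
\item[(b)] If $D_\nu(n)=o(n/\log\log n)$, then $\nu$ is reliable.
\item[(c)] If $D_\nu(n)=o(n/\log n)$, then $\nu$ is value-stable.
\end{itemize}
\end{proposition}

The proof is in the appendix. A \emph{budget} for $\C$ is a nondecreasing function $g$ with $1\le g(n)\le n$, such that $g(n)/n$ is nonincreasing and tends to $0$, and $D_\nu(n)=o(g(n))$ for every $\nu\in\C$. We put
\[
G(n)=\sum_{k\le n}g(k)/k ,
\]
so that $G(n)=o(n)$.

Every countable class $\{\nu_1,\nu_2,\dots\}$ of reliable environments has a budget. Choose $1=n_1<n_2<\cdots$ such that $D_{\nu_i}(n)\le n/m^2$ whenever $m\ge2$, $i\le m$ and $n\ge n_m$. Then take the least concave majorant of the function that vanishes at $0$ and equals $n/m$ on $[n_m,n_{m+1})$.

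\section{Main Results}\label{sec:main}

\begin{theorem}[value-stable$\Rightarrow$self-optimizing with a rate]\label{th:main}
Let $\C$ be a countable class of value-stable, or just reliable, environments, and let $g$ be a budget for $\C$. There is a deterministic policy $p$ with the following properties in every $\mu\in\C$.
\begin{itemize}
\item[(i)] $r_{1..n}/n\to V^*_\mu$ almost surely.
\item[(ii)] The regret satisfies
\[
R_n(\mu,p)\le o\big(G(n)\big)+o\Big(\sqrt{nD_\mu(2n)}\Big).
\]
The second term can be omitted if no other member of $\C$ has value $V^*_\mu$.
\item[(iii)] Almost surely,
\[
nV^*_\mu-r_{1..n}\le O\Big(\sqrt{nD_\mu(2n)\log\log n}+G(n)\log^2n\Big).
\]
\end{itemize}
\end{theorem}

For value-stable classes, part (i) is the theorem of Ryabko and Hutter. To see what part (ii) adds, put $\Lambda_0(n)=\log n$ and $\Lambda_\alpha(n)=n^\alpha$ for $\alpha>0$.

\begin{corollary}[polynomial recovery loss]\label{cor:poly}
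Let $0\le\alpha<1$, and let $\C$ be a countable class of explorable environments, each with $D_\nu(n)=O(n^\alpha)$. For every $\omega(n)\to\infty$ there is a self-optimizing policy such that
\[
R_n(\mu,p)\le o\big(n^{(1+\alpha)/2}\big)\quad\text{for all }\mu\in\C,
\]
and $R_n(\mu,p)\le o(\omega(n)\Lambda_\alpha(n))$ whenever no other member of $\C$ has value $V^*_\mu$.
\end{corollary}

\begin{proof}
The environments are value-stable by Proposition~\ref{prop:rel}. Passing to an eventually smaller unbounded function, assume that $\omega(1)=1$, that $\omega$ is nondecreasing, and that $\omega(n)n^{-(1-\alpha)/4}$ is nonincreasing. Then $g(n)=\omega(n)n^\alpha$ is a budget, and $G(n)=O(\omega(n)\Lambda_\alpha(n))=o(n^{(1+\alpha)/2})$.
\end{proof}

The constants in the hypothesis need not be bounded over $\C$, and the values may be dense in $[0,1]$.

\paradot{Idea of the proof}
Each environment carries a score, which rises by one whenever the evidence against it doubles its previous record. In epoch $j$, environments with score above roughly $2\log_2(2^j/g(2^j))$ are set aside. The agent follows a recovery policy of the remaining environment of highest value.

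Suppose it follows $\nu$ for $T$ steps while $\mu$ is true. We show that the expected shortfall from $V^*_\nu$ is at most
\[
D+2\lambda DT+6Z/\lambda\qquad(0<\lambda\le1/D),
\]
where $D$ is the recovery loss of $\nu$ and $Z$ is the expected accumulated squared Hellinger distance between $\mu$ and $\nu$. Only a bounded amount of this distance accumulates between two changes of the score.

If $V^*_\nu>V^*_\mu$, the gap absorbs the middle term, and each change of score costs $O(D)$. The threshold rises by at most two per epoch. If an environment enters an epoch with a larger allowance, the agent was aiming above $V^*_\mu$ throughout the previous epoch, and the surplus from that epoch pays for the allowance. This gives the first term.

If $V^*_\nu=V^*_\mu$, there is no gap, and balancing $\lambda$ gives $\sqrt{DTZ}$. Ties are broken in favour of small recovery loss and small score. This replaces $D$ by the recovery loss of $\mu$. It also makes the relevant distances summable over all time, so that their share in late epochs tends to zero. This gives the second term.

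A rarely used fallback secures (i) when the recovery loss is nearly linear.

\section{Non-explorable environments}\label{sec:non}

Ryabko and Hutter ask what can be achieved in expectation without explorability \cite[Sec.~8]{RH08}. Our method gives a bound that holds at every time. Equip each $\nu$ with arbitrary \emph{reference rewards} $r^\nu_t\in[0,1]$, whose averages need not converge. In this section $S^\nu_{k,m}=r^\nu_{k+1..m}-r_{k+1..m}$, and Definition~\ref{def:D} refers to this shortfall.

\begin{theorem}[finite-time bound]\label{th:fin}
Let $\C$ be countable, and suppose $D_\nu(n)\le\Delta(n)$ for all $\nu\in\C$ and all $n$, where $\Delta$ is nondecreasing. Let $w_\nu>0$ be weights with sum $1$, and let $\kappa>0$. There is a deterministic policy such that, for all $\mu\in\C$ and $n\ge1$,
\[
r^\mu_{1..n}-\E_\mu r_{1..n}\le C\Big(\frac{\kappa}{w_\mu}+\frac{\ln(2/w_\mu)}{\kappa}\Big)\sqrt{n\Delta(2n)},
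\]
where $C$ is an absolute constant.
\end{theorem}

For $N$ environments, uniform weights and $\kappa=\sqrt{\ln(2N)/N}$ give the bound $2C\sqrt{N\ln(2N)\,n\Delta(2n)}$.

One can also compete with the best policy for each horizon. Write $U_{\nu,n}(h)=\max_p\E^p_\nu[r_{|h|+1..n}|h]$, and let $U_{\nu,n}$ be its value at the empty history.

\begin{corollary}[regret against the finite-horizon optimum]
Let $\C$ be countable and $B$ nondecreasing. Suppose $|U_{\nu,n}(h)-U_{\nu,n}(h')|\le B(n)$ for all $\nu\in\C$ and all possible $h,h'$ with $|h|=|h'|\le n$. Then one policy has
\[
U_{\mu,n}-\E_\mu r_{1..n}=O\Big(\sqrt{n(1+B(2n))}\Big)\quad\text{for every }\mu\in\C .
\]
\end{corollary}

\begin{proof}
Take $r^\nu_t=U_{\nu,t}-U_{\nu,t-1}\in[0,1]$. Then $r^\nu_{k+1..n}=U_{\nu,n}-U_{\nu,k}$ lies between the minimum and the maximum of $U_{\nu,n}(h)$ over possible $h$ of length $k$. Hence $Q(h)=r^\nu_{|h|+1..n}-U_{\nu,n}(h)$ has absolute value at most $B(n)$. Under the optimal policy for horizon $n$, the process $S^\nu_{k,t}+Q(z_{1:t})$ is a martingale. Thus $D_\nu\le1+2B$, and Theorem~\ref{th:fin} applies.
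\end{proof}

\section{Examples}\label{sec:ex}

\paradot{Bounded bias}
Suppose that a number $V$ and a bounded function $v$ on possible histories satisfy
\[
V+v(h)=\max_y\sum_x\nu(x|hy)\big(r(x)+v(hyx)\big),
\]
where $r(x)$ is the reward in $x$. Then $r_{1..t}-tV+v(z_{1:t})$ has bounded increments. It is a supermartingale under every policy and a martingale under the greedy policy. So $\nu$ is explorable with value $V$, and $D_\nu\le1+\sup v-\inf v$.

This covers finite weakly communicating MDPs \cite{Put94}, and POMDPs with observed rewards whose optimality equation has a bounded solution. Every countable class of such environments therefore admits regret $o(\sqrt n)$. If their values are distinct, it admits regret $\omega(n)\log n$ for any $\omega(n)\to\infty$.

\paradot{Growing commitments}
Divide time into consecutive \emph{$\alpha$-rounds}, the round that starts at step $t$ having length $\lceil t^\alpha\rceil$. At the start of a round the agent selects one of finitely many Bernoulli arms. One sample is drawn and paid at every step of the round. Always selecting the best arm shows that $D_\nu(n)=O(n^\alpha)$.

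With a single fair arm, the variance of $r_{1..n}$ has order $n^{1+\alpha}$. Kolmogorov's law of the iterated logarithm then gives, for every policy,
\[
\limsup_n\frac{S^\nu_{0,n}}{\sqrt{n^{1+\alpha}\log\log n}}>0\quad\text{a.s.}
\]
So the square-root term in Theorem~\ref{th:main}(iii) has the right order.

\section{Necessity of the two terms}\label{sec:nec}

Throughout this section $0\le\alpha<1$, and policies may be randomized. We start with the cost of equal values.

\begin{proposition}[necessity of the square-root term]\label{prop:low1}
Let $f>0$ satisfy $\liminf_n f(n)/n^{(1+\alpha)/2}=0$. There are two value-stable environments with $D_\nu(n)=O(n^\alpha)$ such that every policy has $\limsup_nR_n(\nu,p)/f(n)=\infty$ in one of them.
\end{proposition}

\begin{proof}
Choose times $n_m$, $m\ge1$, with
\[
n_{m+1}\ge2n_m,\qquad f(n_m)\le4^{-m}n_m^{(1+\alpha)/2},\qquad L_m:=\lceil n_m^\alpha\rceil\le n_m/4 .
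\]
Place $K_m=\lfloor n_m/(2L_m)\rfloor$ consecutive blocks of length $L_m$ so that the last ends at step $n_m$. They lie in $(n_m/2,n_m]$, and $K_mL_m\ge n_m/4$. Put $\eps_m=2^{-m-2}/\sqrt{K_m}$.

The actions are $1$ and $2$. Outside the blocks the reward is $1/2$. At the first step of a block, $\nu_e$ draws a bit, with mean $1/2$ if the action is $e$ and mean $1/2-\eps_m$ otherwise. This bit is the reward throughout the block.

Since $\sum_mK_mL_m^2/n_m^2<\infty$ and $L_m=o(n_m)$, the martingale strong law shows that $\nu_e$ is explorable with value $1/2$. Under the constant action $e$, shortfalls of whole blocks are martingale differences. Completing the first and the last block changes the shortfall by at most half a block each. Hence $D_{\nu_e}(n)\le1+\lceil(2n)^\alpha\rceil$, and $\nu_e$ is value-stable by Proposition~\ref{prop:rel}.

Fix a policy. A block contributes at most $6\eps_m^2$ to the Kullback--Leibler divergence between the two laws of the history. The total is at most $6\sum_mK_m\eps_m^2=1/8$, so by Pinsker's inequality their total variation distance is at most $1/4$. For each block, the probabilities of the wrong action under $\nu_1$ and $\nu_2$ therefore add up to at least $3/4$. No step has expected reward above $1/2$. It follows that
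\[
R_{n_m}(\nu_1,p)+R_{n_m}(\nu_2,p)\ge\tfrac34\eps_mK_mL_m
\ge\tfrac3{32}2^{-m}n_m^{(1+\alpha)/2}\ge\tfrac3{32}2^mf(n_m).\qedhere
\]
\end{proof}

Combining this with Corollary~\ref{cor:poly} identifies all the rates that can be guaranteed.

\begin{corollary}[attainable rates]
For $f>0$ the following are equivalent.
\begin{itemize}
\item[(a)] Every countable value-stable class with $D_\nu(n)=O(n^\alpha)$ has a policy with $R_n(\nu,p)\le O(f(n))$ in each of its members.
\item[(b)] $\liminf_n f(n)/n^{(1+\alpha)/2}>0$.
\end{itemize}
\end{corollary}

Next we show that the factor $\omega$ is needed, and that the first term of Theorem~\ref{th:main}(ii) cannot be expressed through $D_\mu$ alone.

\begin{proposition}[necessity of the budget term]\label{prop:low2}
There is a countable value-stable class with distinct values and $D_\nu(n)=O(n^\alpha)$, containing an environment $\nu_0$ with $D_{\nu_0}\equiv1$, that has the following property. If $\beta<1$ and a policy has regret $O(n^\beta)$ in every other member, then
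\[
\limsup_nR_n(\nu_0,p)/\Lambda_\alpha(n)=\infty .
\]
In particular, no policy has regret $O(\Lambda_\alpha(n))$ in every member.
\end{proposition}

\begin{proof}
In $\nu_0$ the action \emph{safe} pays $1/2$ and the action \emph{try} pays $0$. An \emph{attempt} is an $\alpha$-round in which every action is \emph{try}. For $i\ge2$, the environment $\nu_i$ agrees with $\nu_0$ until an attempt succeeds. Attempts succeed independently with probability $1/i$, and success is observed at the end of the round. Afterwards the rewards are independent bits with mean $1-1/(2i)$, whatever the actions.

These environments are explorable, with values $1/2$ and $1-1/(2i)$. Always playing \emph{try} gives $D_{\nu_i}(n)\le1+(i+1)\lceil n^\alpha\rceil$, and clearly $D_{\nu_0}\equiv1$. All are therefore value-stable.

Let $W_n$ count the attempts completed by step $n$. By Jensen's inequality,
\begin{align*}
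R_n(\nu_i,p)&\ge\frac n4\P_{\nu_i}(\text{no success by step }n)\\
&=\frac n4\E_{\nu_0}(1-1/i)^{W_n}\ge\frac n4\exp\Big(-\frac{\E_{\nu_0}W_n}{i-1}\Big).
\end{align*}
Thus $\liminf_n\E_{\nu_0}W_n/\ln n\ge(i-1)(1-\beta)$ for every $i$, and so $\E_{\nu_0}W_n/\ln n\to\infty$.

Let $\pi_t=\P_{\nu_0}(y_t=\text{\emph{try}})$, so that $R_n(\nu_0,p)=\frac12\sum_{t\le n}\pi_t$. The round containing $t$ has length at least $t^\alpha/2$. Hence $\E_{\nu_0}W_n\le2\sum_{t\le n}\pi_tt^{-\alpha}$. If the conclusion failed, some $c$ would satisfy $\sum_{t\le n}\pi_t\le c\sum_{t\le n}t^{\alpha-1}$ for all $n$. Summation by parts would then give $\sum_{t\le n}\pi_tt^{-\alpha}\le c\sum_{t\le n}1/t$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:disc}

\paradot{Summary}
Every countable value-stable class can be learned at a rate controlled by recovery loss. When that loss is $O(n^\alpha)$, the best general guarantee is $o(n^{(1+\alpha)/2})$. This cost is due to environments of equal value. For distinct values, the regret can be brought within any diverging factor of $\Lambda_\alpha(n)$, but in general not within a constant factor.

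\paradot{Outlook}
The upper bounds hold for every budget, whereas the lower bounds are proved for polynomial recovery loss. We have not determined the optimal rates for nearly linear loss, and we do not claim that the term $G(n)\log^2n$ in the almost sure bound is sharp. Like the policy of \cite{RH08}, ours uses full knowledge of the class and is not computationally efficient. Rates for uncountable classes would require a measure of the size of the class in addition to the recovery loss.

\appendix
\section{Proofs of Theorems~\ref{th:main} and~\ref{th:fin}}\label{sec:proofs}

We first prove two lemmas and Proposition~\ref{prop:rel}. All policies here are deterministic. For a true environment $\mu$, put
\[
H_t^2(\nu)=\sum_x\Big(\sqrt{\mu(x|z_{<t}y_t)}-\sqrt{\nu(x|z_{<t}y_t)}\Big)^2\le2 .
\]
This quantity is determined by $z_{<t}$. The first lemma allows arbitrary reference rewards, including $r^\nu_t\equiv V^*_\nu$.

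\begin{lemma}[recovery policies]\label{lem:rec}
For every $\nu$ and $n$ there is a policy $p_{\nu,n}$ with the following property. Let $\sigma\le\tau\le n$ be stopping times. Suppose the agent follows $p_{\nu,n}$ on steps $\sigma+1,\dots,\tau$, each of which starts from a history possible in $\nu$. Let $D\ge D_\nu(n)$ and $0<\lambda\le1/D$, and put
\[
X_t=\lambda S^\nu_{\sigma,t}-2\lambda^2D(t-\sigma).
\]
Then, conditionally on the history at time $\sigma$:
\begin{itemize}
\item[(a)] $\E_\nu e^{X_\tau}\le2$, and $\P_\nu(\max_{\sigma\le t\le\tau}X_t\ge\zeta)\le2e^{-\zeta}$ for all $\zeta$.
\item[(b)] In every environment $\mu$,
\[
\E_\mu S^\nu_{\sigma,\tau}\le D+\E_\mu\Big[2\lambda D(\tau-\sigma)+\frac6\lambda\sum_{\sigma<t\le\tau}H_t^2(\nu)\Big].
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $u(h)=0$ if $|h|=n$ or $h$ is impossible in $\nu$. Otherwise put $\chi=r^\nu_{|h|+1}-r(x)$ and
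\[
u(h)=\max\Big\{0,\ \min_y\sum_x\nu(x|hy)\big(\chi+u(hyx)\big)\Big\}.
\]
Let $p_{\nu,n}$ take a minimizing action. For any fixed policy, the optimal stopping value $\max_\tau\E_\nu[S^\nu_{|h|,\tau}|h]$ obeys the same recursion, with that policy's action in place of the minimum. Backward induction shows that $u$ is at most this value. Hence $0\le u\le D-1$.

Consider one step of $p_{\nu,n}$ from a possible history. Let $u$ and $u'$ be the values before and after it, so that $\E_\nu(\chi+u')\le u$. Set
\[
f=e^{\lambda\chi-2\lambda^2D}\,\frac{1+\lambda u'}{1+\lambda u}.
\]
Since $|\chi|\le1$ and $\lambda\le1$,
\[
e^{\lambda\chi}(1+\lambda u')\le(1+\lambda\chi+\lambda^2)(1+\lambda u')
\le1+\lambda(\chi+u')+2\lambda^2D .
\]
Thus $\E_\nu f\le1$. The product of the factors $f$ over steps $\sigma+1,\dots,t$ is therefore a $\nu$-supermartingale up to time $\tau$. This product is at least $e^{X_t}/(1+\lambda D)\ge e^{X_t}/2$, which proves (a).

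For (b), note that $f\le e^{\lambda+\lambda(D-1)}<4$, so $\psi=\sqrt f-1\le1$. Write $\mu_x,\nu_x$ for the one-step probabilities, and put $\beta_x=\sqrt{\mu_x}-\sqrt{\nu_x}$. We have $\ln f\le2\psi$ and $\E_\nu(2\psi+\psi^2)=\E_\nu f-1\le0$. Therefore
\begin{align*}
\E_\mu\ln f&\le\sum_x\big(2\psi_x(\mu_x-\nu_x)-\psi_x^2\nu_x\big)\\
&=\sum_x\big(4\psi_x\beta_x\sqrt{\nu_x}-\psi_x^2\nu_x+2\psi_x\beta_x^2\big)\le6\sum_x\beta_x^2 .
\end{align*}
Sum over the steps up to $\tau$, use $\sum\ln f\ge X_\tau-\lambda D$, and divide by $\lambda$.
\end{proof}

If $\tau-\sigma\le T$ and $0<b\le T$, then (a) with $\lambda=b/(4DT)$ gives
\begin{equation}\label{eq:tail}
\P_\nu\Big(\max_{\sigma\le t\le\tau}S^\nu_{\sigma,t}\ge b\Big)\le2\exp\Big(-\frac{b^2}{8DT}\Big).
\end{equation}

\paradot{Proof of Proposition~\ref{prop:rel}}
It suffices to consider $\eps<1$.

(a) Let $\nu$ be value-stable. Uniformly over $2^j\le k\le k+l\le2^{j+1}$, both $d(k,\eps/2)$ and $|r^\nu_{k+1..k+l}-lV^*_\nu|$ are $o(2^j)$. So for large $j$, the inequality $S^\nu_{k,k+l}>\eps2^j$ implies $l>\eps2^j$ and
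\[
r^\nu_{k+1..k+l}-r_{k+1..k+l}>d(k,\eps/2)+l\eps/2 .
\]
Hence $q_{\nu,j}(\eps)\le\sum_{\eps2^j<l\le2^j}\varphi(l,\eps/2)$. Each $l$ occurs for at most $1+\log_2(1/\eps)$ values of $j$, so $\nu$ is reliable.

If $\nu$ is reliable, follow in each epoch a minimizing policy from \eqref{eq:q}. From any possible history, the expected maximal shortfall up to time $n$ is at most $1+\sum_{2^j<n}2^j(\eps+q_{\nu,j}(\eps))\le2\eps n+o(n)$.

(b) By \eqref{eq:tail}, $q_{\nu,j}(\eps)\le2\exp\big(-\eps^22^j/(8D_\nu(2^{j+1}))\big)$, which is summable.

(c) Take $r^\nu_t\equiv V^*_\nu$. Follow $p_{\nu,1}$ at step $1$ and $p_{\nu,2^{j+1}}$ in epoch $j$. The $l$ steps after time $k$ use at most $2+\log_2l$ of these policies. Apply Lemma~\ref{lem:rec}(a) to each in turn, with $D=D_\nu(2k+2l)$ and $\lambda=\eps/(4D)$. Markov's inequality gives
\[
\P_\nu(S^\nu_{k,k+l}>d+l\eps\mid h)\le4l\,e^{-\lambda(d+l\eps/2)}.
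\]
Choose $d=d(k,\eps)=12D_\nu(4k)\ln(k+1)/\eps=o(k)$. The bound is at most $4/l^2$ if $l\le k$, and at most $4l\exp\big(-\eps^2l/(8D_\nu(4l))\big)$ if $l>k$. The sum of these two expressions is a summable $\varphi(l,\eps)$.\qed

\medskip
Enumerate $\C$ as $\nu_1,\nu_2,\dots$, take weights $w_i>0$ with sum $1$, and let $\xi=\sum_iw_i\nu_i$. Define the \emph{level} of $\nu_i$, and the distance accumulated at level $a$, by
\[
a_i(t)=\Big\lfloor\log_2\max_{0\le k\le t}\frac{\xi(z_{1:k})}{\nu_i(z_{1:k})}\Big\rfloor,
\qquad Z_{i,a}=\sum_{t:\,a_i(t-1)=a}H_t^2(\nu_i).
\]
Levels start at $0$ and never decrease. They are infinite on histories impossible in $\nu_i$. A subscript $\mu$ stands for the index of the true environment, and $a_*=\sup_ta_\mu(t)$.

\begin{lemma}[levels]\label{lem:lev}
For every policy, every $\mu\in\C$, every $i$ and every integer $a\ge0$:
\begin{itemize}
\item[(a)] $\P_\mu(a_*\ge a)\le2^{-a}$.
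\item[(b)] If $a_i(t)=a$, then $\mu(z_{1:t})\le2^{a+1}\nu_i(z_{1:t})/w_\mu$.
\item[(c)] $\P_\mu(Z_{i,a}>2+\zeta)\le\sqrt{2/w_\mu}\,e^{-\zeta/2}$ for $\zeta\ge0$. Consequently $\E_\mu Z_{i,a}\le c_\mu:=4+\ln(2/w_\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Ville's inequality for the $\mu$-supermartingale $\xi/\mu$. Part (b) follows from $w_\mu\mu\le\xi$.

For (c), let $\sigma$ be the first time at which $a_i=a$. If $\sigma=\infty$ then $Z_{i,a}=0$. From time $\sigma$ on,
\[
M_t=\sqrt{\frac{\nu_i(z_{1:t})}{\mu(z_{1:t})}}\,\exp\Big(\frac12\sum_{\sigma<k\le t}H_k^2(\nu_i)\Big)
\]
is a $\mu$-supermartingale, because the square root of the one-step likelihood ratio has mean $1-H_t^2(\nu_i)/2$. At time $\sigma$ we have $\nu_i\le2^{-a}\xi$. Optional stopping for $\xi/\mu$ and Jensen's inequality give $\E_\mu[M_\sigma;\sigma<\infty]\le2^{-a/2}$.

Each term of $Z_{i,a}$ is at most $2$. So if $Z_{i,a}>2+\zeta$, there is a time $t$ with $a_i(t)=a$ and $\sum_{\sigma<k\le t}H_k^2(\nu_i)>\zeta$. By (b), $M_t\ge\sqrt{w_\mu2^{-a-1}}\,e^{\zeta/2}$. Ville's inequality gives the tail bound, and integration gives the bound on the mean.
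\end{proof}

\paradot{Proof of Theorem~\ref{th:main}}
We construct the policy, bound two exceptional events, and then prove the three parts.

\paradot{Parameters}
Put $V_i=V^*_{\nu_i}$ and
\[
D_{i,j}=D_{\nu_i}(2^{j+1}),\quad g_j=g(2^j),\quad\rho_j=2^j/g_j,\quad
\ell_j=\lfloor2\log_2\rho_j\rfloor,\quad b_j=2^j\rho_j^{-1/3}.
\]
The definition of a budget gives
\[
D_{i,j}=o(g_j),\qquad\rho_j\uparrow\infty,\qquad\ell_j\le2j,\qquad0\le\ell_j-\ell_{j-1}\le2 .
\]
It also gives $g_j\le2\sum_{2^{j-1}<k\le2^j}g(k)/k$, and hence
\begin{equation}\label{eq:G}
\sum_{2^j<n}g_j\le2G(n).
\end{equation}

Let $\delta_i$ be the least nonzero distance among $V_1,\dots,V_i$, or $1$ if there is none. Choose positive integers $m_1<m_2<\cdots$ so large that
\[
\ell_j\ge m_i\quad\Longrightarrow\quad i^2\max_{i'\le i}D_{i',j}\le\delta_i^2g_j .
\]
Let $N_j=\#\{i:m_i\le\ell_j\}$. When $N_j\ge1$, put $\gamma_j=\delta_{N_j}$ and $\bar D_j=\max_{i\le N_j}D_{i,j}$. Then $\gamma_j$ is nonincreasing, and
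\begin{equation}\label{eq:slow}
N_j\bar D_j/\gamma_j^2\le g_j,\qquad N_j\bar D_j/\gamma_j^2=o(g_j).
\end{equation}
The second statement follows from $N_j\to\infty$ if $\C$ is infinite, and from $D_{i,j}=o(g_j)$ if it is finite.

Finally, choose positive integers $K_j\le j+1$ with $K_j\to\infty$ and $\sum_jq_{\nu_i,j}(K_j^{-2})<\infty$ for every $i$. To do so, move on to the value $K$ only at an epoch $J\ge K$ with $\sum_{j\ge J}\sum_{i\le K}q_{\nu_i,j}(K^{-2})\le2^{-K}$.

\paradot{The policy}
The first action is arbitrary. The \emph{score} of $\nu_i$ is $s_i=m_i+a_i$. In epoch $j$, an environment is \emph{admissible} while its score is at most $\ell_j$. Repeat the following until the epoch ends.
\begin{enumerate}
\item Select an admissible $\nu_i$ with the largest $V_i$. Break ties by the smallest $D_{i,j}s_i^6$, then by index. If none is admissible, act arbitrarily for the rest of the epoch.
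\item Follow $p_{\nu_i,2^{j+1}}$. This is a \emph{run} with \emph{label} $(i,s)$, where $s$ is the score at its start. When $s_i$ changes, end the run and return to~1.
\item If, with $s_i$ still unchanged, the shortfall $S^{\nu_i}$ since the start of the run exceeds $b_j$, end the run with an \emph{alarm}. Use the fallback for the rest of the epoch.
\end{enumerate}
The \emph{fallback} goes through the $\nu_i$ with $i\le K_j$ in order of nonincreasing value. For each, it follows from the current history a minimizing policy in \eqref{eq:q} with $\eps=K_j^{-2}$. It abandons $\nu_i$ when the shortfall $S^{\nu_i}$ since that moment exceeds $2^j/K_j^2$. An environment is skipped if the history is impossible in it when its turn comes. If the list is exhausted, the actions are arbitrary.

Within an epoch the labels are distinct, and they satisfy $i\le N_j$ and $i\le s\le\ell_j$. There are thus at most $N_j\ell_j\le\ell_j^2$ runs.

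\paradot{Exceptional events}
Fix $\mu\in\C$. Probabilities now refer to $\mu$, and $j$ is large enough that $\mu$ is among the first $N_j$ environments. By Lemma~\ref{lem:lev}(a), the final score $s_*=m_\mu+a_*$ has finite moments of all orders. The event $F_j=\{s_*>\ell_j\}$ has probability $O(\rho_j^{-2})$, and almost surely occurs only finitely often.

Let $A_j$ be the event of an alarm in epoch $j$. An alarm in the run labelled $(i,s)$ is determined by a history on which $s_i=s$. By Lemma~\ref{lem:lev}(b), its probability under $\mu$ is at most $2^s/w_\mu\le\rho_j^2/w_\mu$ times its probability under $\nu_i$. Apply \eqref{eq:tail} with $D=g_j$ and $T=2^j$ to obtain
\begin{equation}\label{eq:alarm}
\P(A_j)\le2w_\mu^{-1}\ell_j^2\rho_j^2\exp(-\rho_j^{1/3}/8)=O(\rho_j^{-2}).
\end{equation}
In particular, $2^j\P(A_j\cup F_j)=o(g_j)$.

Call a run \emph{high} if $V_i>V_\mu$. Call it \emph{tied} if $V_i=V_\mu$ and $\mu$ is admissible at its start. Outside $F_j$, every step before the fallback belongs to a high or a tied run.

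\paradot{Part (i)}
Outside $F_j$, the runs contribute at most $\ell_j^2(b_j+1)=o(2^j)$ to the shortfall $S^\mu$ at any moment of epoch $j$. The fallback tries and abandons $\mu$ with probability at most $q_{\mu,j}(K_j^{-2})$. By Borel--Cantelli, this happens only finitely often. In all sufficiently late epochs the fallback therefore uses only values at least $V_\mu$, and contributes at most $K_j(2^j/K_j^2+1)=o(2^j)$ at any moment. Summing over epochs gives $\liminf r_{1..n}/n\ge V_\mu$ a.s. Explorability gives the matching upper limit.

\paradot{Part (ii)}
Fix $n$ and cut the last run off at step $n$. We bound the expected contribution of each epoch with $2^j<n$. The estimates hold for all $j$ beyond a threshold independent of $n$, and the earlier epochs contribute a constant. Steps outside high and tied runs contribute at most $2^j\P(A_j\cup F_j)=o(g_j)$.

\emph{Tied runs.} Omitting terms with infinite score, define
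\[
I_j=\E\sum_{2^j<t\le2^{j+1}}\ \sum_i\frac{H_t^2(\nu_i)}{s_i(t-1)^6}.
\]
At most $s$ environments can ever have score $s$. Lemma~\ref{lem:lev}(c) therefore gives $\sum_jI_j\le c_\mu\sum_ss^{-5}<\infty$. Thus $\eta_j=\sqrt{I_j}+1/(j+1)$ tends to $0$. Put $\theta_j=\eta_j/\sqrt{2^jD_{\mu,j}}$.

If a tied run labelled $(i,s)$ occurs, the tie-breaking rule implies
\begin{equation}\label{eq:tie}
D_{i,j}s^6\le D_{\mu,j}\min\{s_*,\ell_j\}^6 .
\end{equation}
Apply Lemma~\ref{lem:rec}(b) to this run with $D=D_{i,j}$ and $\lambda=\theta_js^6$. This is allowed for large $j$, since $\lambda D\le\eta_j\rho_j^{-1/2}\ell_j^6\le1$. By \eqref{eq:tie}, the tied runs together contribute at most
\begin{equation}\label{eq:tied}
D_{\mu,j}\E s_*^6\sum_ss^{-5}+2\theta_j2^jD_{\mu,j}\E s_*^6+\frac{6I_j}{\theta_j}
=o(g_j)+O\Big(\eta_j\sqrt{2^jD_{\mu,j}}\Big).
\end{equation}
If no other environment has value $V_\mu$, the tied runs are runs of $\mu$ itself. There are at most $s_*$ of them, and $H_t(\mu)=0$. Letting $\lambda\to0$ bounds their contribution by $D_{\mu,j}\E s_*=o(g_j)$.

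\emph{High runs.} Let $T_j$ be their total length in epoch $j$. Each has $V_i-V_\mu\ge\gamma_j$. By Lemma~\ref{lem:rec}(b) with $D=\bar D_j$ and $\lambda=\gamma_j/(4\bar D_j)$, they contribute at most
\begin{equation}\label{eq:high}
\frac{24\bar D_j}{\gamma_j}\sum_{(i,s)}\E\big[\mathbf 1_{(i,s)}(1+Z_{i,s-m_i})\big]-\frac{\gamma_j}2\E T_j .
\end{equation}
Here $\mathbf 1_{(i,s)}$ indicates that a high run with this label occurs in the epoch.

At most $2N_j$ labels have $s>\ell_{j-1}$. By Lemma~\ref{lem:lev}(c) and \eqref{eq:slow}, their share of the first term is $o(g_j)$.

Let $B_j$ be the event that some environment of value above $V_\mu$ was admissible throughout epoch $j-1$. Scores never decrease, so a high run with $s\le\ell_{j-1}$ can occur only on $B_j$. The tail bound in Lemma~\ref{lem:lev}(c) gives
\[
\E\big[\mathbf 1_{B_j}(1+Z_{i,s-m_i})\big]\le(3+\ell_j)\P(B_j)+2\sqrt{2/w_\mu}\,e^{-\ell_j/2}.
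\]
There are at most $N_j\ell_j$ such labels. By \eqref{eq:slow} and $\ell_j^2=o(\rho_j)$, their share is at most
\[
24\gamma_jg_j\ell_j(3+\ell_j)\P(B_j)+o(g_j)\le\gamma_j2^{j-2}\P(B_j)+o(g_j).
\]
On $B_j\setminus A_{j-1}$, all of epoch $j-1$ was spent in high runs. Hence $2^{j-1}\P(B_j)\le\E T_{j-1}+o(g_j)$ by \eqref{eq:alarm}. Since $\gamma_j\le\gamma_{j-1}$, expression \eqref{eq:high} is at most
\[
o(g_j)+\tfrac12\gamma_{j-1}\E T_{j-1}-\tfrac12\gamma_j\E T_j .
\]

\emph{Summation.} The last two terms telescope to at most a constant. The terms $o(g_j)$ add up to $o(G(n))$, by \eqref{eq:G} and $G(n)\to\infty$. The remaining terms of \eqref{eq:tied} add up to at most a constant times
\[
\sqrt{D_\mu(2n)}\sum_{2^j<n}\eta_j2^{j/2}=o\Big(\sqrt{nD_\mu(2n)}\Big).
\]
This proves (ii).

\paradot{Part (iii)}
For a label $(i,s)$ in epoch $j\ge3$, put $\zeta=2s+2\ln j$, $D=D_{i,j}$, and
\[
\lambda=\frac{\gamma_j}{2D}\ \text{ if }V_i>V_\mu,\qquad
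\lambda=\min\Big\{\frac1D,\sqrt{\frac{\zeta}{2^jD}}\Big\}\ \text{ if }V_i=V_\mu .
\]
By Lemmas~\ref{lem:rec}(a) and~\ref{lem:lev}(b), the probability that $X_t\ge\zeta$ during this run while $s_i(t)=s$ is at most $2^{s+1}e^{-2s}j^{-2}/w_\mu$. This is summable over $j$, $s$ and $i\le s$. The score can change only at the last step of a run, and that step adds at most $1$ to the shortfall. So almost surely, in all late epochs, high and tied runs satisfy at every moment
\[
S^{\nu_i}_{\sigma,t}\le1+\zeta/\lambda+2\lambda D(t-\sigma).
\]
A high run thus contributes at most $1+2\zeta D/\gamma_j$ to $S^\mu$. A tied run contributes at most $1+\zeta D+3\sqrt{\zeta2^jD}$.

There are at most $2jN_j$ runs, and $\zeta\le6j$. By \eqref{eq:slow}, the terms without a square root add up to $O(j^2g_j)$. By \eqref{eq:tie} and $\zeta\le4s\ln j$, the square-root terms add up to at most
\[
6s_*^3\sqrt{2^jD_{\mu,j}\ln j}\ \sum_ss^{-3/2}.
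\]
By \eqref{eq:alarm}, almost surely only finitely many epochs with $\rho_j\ge j$ contain an alarm. An epoch with $\rho_j<j$ has length less than $jg_j$, so its fallback contributes at most that much. Summing over epochs and using \eqref{eq:G} proves (iii).\qed

\paradot{Proof of Theorem~\ref{th:fin}}
Define levels using the given weights. In epoch $j$ put
\[
D=\Delta(2^{j+1}),\qquad\theta=\kappa/\sqrt{2^jD},\qquad\lambda_{i,a}=\theta(a+1)^2/w_i .
\]
Then $\sum_{i,a}1/\lambda_{i,a}\le2/\theta$. Call a pair $(i,a)$ \emph{eligible} if $\lambda_{i,a}D\le1$. The number $M$ of eligible pairs satisfies $MD\le2/\theta$. An environment is eligible if its index and its current level form an eligible pair.

A \emph{phase} begins at the start of the epoch, and again whenever the level of a hitherto eligible environment changes. At most $M$ phases have an eligible environment. In any other phase, and at step $1$, the agent acts arbitrarily.

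At the start of a phase, define for each eligible $\nu_i$ and each interval $J$ of steps
\[
\operatorname{bid}(i,J)=\sum_{t\in J}\big(r^{\nu_i}_t-2\lambda_{i,a_i}D\big)-D .
\]
A \emph{plan} partitions the rest of the epoch into intervals and assigns an eligible environment to each. The agent chooses a plan with the largest sum of bids. Until the phase ends, it follows $p_{\nu_i,2^{j+1}}$ on the intervals assigned to $\nu_i$.

Fix $n$ and consider a phase in which $\mu$ is eligible. Let $P$ be the set of its steps up to $n$. Cutting the plan at the end of $P$ lowers its total bid by at most $D$. A competing plan assigns $P$ to $\mu$ and keeps the remainder. By optimality, the bids of the executed intervals add up to at least
\[
\operatorname{bid}(\mu,P)-D\ge\sum_{t\in P}r^\mu_t-2\lambda_{\mu,a_*}D|P|-2D .
\]
For each executed interval $J$, Lemma~\ref{lem:rec}(b) gives, conditionally on the history at its start,
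\[
\E_\mu\Big[\operatorname{bid}(i,J)-\sum_{t\in J}r_t\Big]\le\frac6{\lambda_{i,a_i}}\E_\mu\sum_{t\in J}H_t^2(\nu_i).
\]
When $\mu$ is not eligible, a step has shortfall at most $1<\lambda_{\mu,a_*}D$. Lemma~\ref{lem:lev}(a) gives $\E_\mu(a_*+1)^2\le\sum_a(2a+1)2^{-a}=6$. By Lemma~\ref{lem:lev}(c), the expected shortfall of the epoch up to step $n$ is therefore at most
\begin{align*}
2^{j+1}D\,\E_\mu\lambda_{\mu,a_*}+2MD+6\sum_{i,a}\frac{\E_\mu Z_{i,a}}{\lambda_{i,a}}
\le\Big(\frac{12\kappa}{w_\mu}+\frac{4+12c_\mu}{\kappa}\Big)\sqrt{2^jD}.
\end{align*}
Sum over $2^j<n$, using $D\le\Delta(2n)$ and $\sum_{2^j<n}2^{j/2}\le4\sqrt n$. The first step adds at most $1$, which is absorbed because $\kappa/w_\mu+\ln(2/w_\mu)/\kappa\ge1$.\qed

\end{document}
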